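# Expectation for Belief Functions on Finite Spaces Has No Finite First-Order Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many properties characterize expectation for probability measures, for sets of probability measures, and for possibility measures. The known characterization for belief functions uses an infinite family of inclusion–exclusion inequalities. We show that on finite sample spaces no finite first-order characterization exists. This holds with arbitrary quantification over worlds, reals, gambles, and real-valued functions of several worlds, and with the operations of any one o-minimal structure on the reals. We also determine how much can be achieved. On $n$ worlds, a fixed sentence true of all belief functions can enforce $O(\log n)$ orders of monotonicity, and no more. The shortest sentence that is exact for a given $n$ has length $\Theta(n/\log n)$. With only addition and multiplication, the attainable accuracy is exactly inverse polynomial in $n$. In contrast, on infinite algebras with finite-valued gambles, one sentence suffices.

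## 1. Introduction

A standard way to understand a representation of uncertainty is to list the properties that single out its notion of expectation. Halpern and Pucella [2007] (HP below) present such lists for four representations. Three of the lists are finite. For instance, lower expectations are the superadditive, positively affinely homogeneous, monotone functionals. The list for belief functions is infinite, because it contains, for every $k$, the inequality

$$E(X_1\vee\dots\vee X_k)\ \ge \sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}E\Big(\bigwedge_{i\in I}X_i\Big).$$

This family becomes axiom E9 of their logic. Could some other, finite, list of properties do the same job?

It is classical that no finite subfamily of these inequalities is enough. That does not answer the question, since a property with alternating quantifiers can replace an infinite family. The covering inequalities for lower and upper probability [Anger and Lembcke 1985] can be replaced in this way (Section 3). So can the inclusion–exclusion inequalities themselves, if the algebra of events is infinite (Section 7).

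We show that in the setting of HP's characterizations, that of finite sample spaces, the answer is no. We allow any first-order property that quantifies over worlds, real numbers, gambles, and real-valued functions of several worlds. It may use arithmetic, exponentials and logarithms, or the relations of any other o-minimal structure. It may not quantify over real-valued functions of *events*, such as mass functions. As a consequence, no finite set of first-order preference axioms singles out belief functions within Choquet expected utility on finite spaces.

We then give matching upper and lower bounds on what such properties can do on $n$ worlds.

- The shortest sentence defining $k$-monotonicity has length $\Theta(1+k/\log n)$. For belief functions this is $\Theta(n/\log n)$.
- In the additive language with a fixed number $d$ of quantifier blocks, the shortest definition of belief functions has length $2^{n/d}$, up to polynomial factors.
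- A fixed necessary condition for being a belief function can enforce logarithmically many orders of monotonicity. A fixed sufficient condition can cover the belief functions with polynomially many focal sets. Neither bound can be improved.
- A fixed necessary condition that uses only addition and multiplication can force a capacity to be within $n^{-c}$ of a belief function, for any constant $c$, but not superpolynomially close.

We have not found the question asked before. Impossibility results for axiomatizations of measurement and qualitative probability go back to Scott and Suppes [1958] and Narens [1980], but they concern other structures and languages. The closest result about our objects is due to Chakrabarty and Huang [2012]. They show that exponentially many values may be needed to certify that a set function is not a coverage function (an unnormalized plausibility function). This is the obstacle that a universal sentence meets. It does not handle alternation, since refuting an alternating sentence can require all the values.

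Our main tool is a locality theorem: on $n$ worlds, a fixed sentence is a Boolean combination of conditions that each involve only polynomially many events. Its proof uses elimination by test points, an idea found in Weispfenning [1988] and, for weakly o-minimal structures, in Aschenbrenner et al. [2016]. Basu [1999] gives a related local quantifier elimination for real closed fields. For the lower bound on accuracy we instead translate real quantifiers into constant-depth circuits. That idea is due to Hamm, Meijer, Miltzow, and Patro [2025], building on Furst, Saxe, and Sipser [1984].

Section 2 reviews capacities, and Section 3 defines the languages. Section 4 presents the impossibility theorem. Sections 5 and 6 treat shortest and approximate characterizations, and Section 7 treats infinite spaces. The longer proofs are collected in the appendix.

## 2. Expectation for Capacities

Except in Section 7, $W$ is a finite set of $n\ge2$ worlds. An *event* is a subset of $W$, and a *gamble* is a function $W\to\mathbb R$. Logarithms have base 2.

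A *capacity* is a monotone function $\nu:2^W\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(W)=1$. A listing $w_1,\dots,w_n$ of $W$ *sorts* a gamble $X$ if $X(w_1)\le\dots\le X(w_n)$. For any such listing, the Choquet expectation of $X$ is

$$E_\nu(X)=X(w_1)+\sum_{i=2}^n\big(X(w_i)-X(w_{i-1})\big)\,\nu(\{w_i,\dots,w_n\}).\tag{1}$$

The *distance* between capacities $\nu$ and $\nu'$ is $\max_A|\nu(A)-\nu'(A)|$.

A capacity is *$k$-monotone* if, for all events $U_1,\dots,U_k$,

$$\nu\Big(\bigcup_iU_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\nu\Big(\bigcap_{i\in I}U_i\Big).$$

It is a *belief function* if it is $k$-monotone for all $k$. For disjoint events $A$ and $B$, let

$$\Delta_B\nu(A)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\nu(A\cup C).$$

The *mass* of $B$ is $m(B)=\Delta_B\nu(\emptyset)$, and $B$ is *focal* if its mass is nonzero. By Möbius inversion, $m$ is the unique function with $\nu(A)=\sum_{F\subseteq A}m(F)$ for all $A$, and

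$$\Delta_B\nu(A)=\sum_{B\subseteq F\subseteq A\cup B}m(F).\tag{2}$$

**Proposition 2.1** [Shafer 1976; Chateauneuf and Jaffray 1989]. *A capacity is $k$-monotone iff $\Delta_B\nu(A)\ge0$ for all disjoint $A,B$ with $|B|\le k$. It is a belief function iff all its masses are nonnegative, iff it is $n$-monotone.*

Choquet expectations have a finite characterization [Schmeidler 1986], and a characterization of belief expectation among all functionals would in particular work among Choquet expectations. We therefore take our structures to be pairs $(W,\nu)$, where $\nu$ is a capacity.

## 3. A Logic for Characterizing Expectation

### 3.1 The Languages

We use three languages, each containing the one before.

The language $\mathcal L^+$ has variables for worlds, reals, and gambles. Its terms are built by addition from integers, real variables, values $X(w)$, and expectation terms $e(X)$, where $X$ is a gamble variable. Its atomic formulas are $t\le t'$ for terms and $v=w$ for worlds. Formulas are closed under Boolean connectives and under quantification over all three sorts. In $(W,\nu)$, the term $e(X)$ denotes $E_\nu(X)$.

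The language $\mathcal L^\times$ adds real constants, products of terms, and, for each $r\ge2$, quantifiable variables $F$ for functions $W^r\to\mathbb R$, with terms $F(w_1,\dots,w_r)$.

For the third language, fix an *o-minimal* expansion $\mathcal R$ of the real ordered field. This means that every subset of $\mathbb R$ definable in $\mathcal R$ is a finite union of points and intervals. Throughout, "definable" means definable in $\mathcal R$ with real parameters. The real field is o-minimal, and it remains so when exponentiation is added [Wilkie 1996]. The language $\mathcal L^{\mathcal R}$ adds an atomic formula $R(t_1,\dots,t_j)$ for every definable relation $R$.

The *length* $|\phi|$ of a formula is its number of symbols. Each variable, constant, and relation counts as one symbol, except that a function variable of arity $r\ge2$ counts as $r$. A finite set of sentences is equivalent to its conjunction, so it suffices to consider single sentences.

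### 3.2 What the Languages Can Say

We identify events with $\{0,1\}$-valued gambles. A term such as $e(X+Y)$ or $e(X\vee Y)$ is expressed by quantifying over one more gamble. Thus each property in HP's lists, including each single inclusion–exclusion inequality, is a sentence of $\mathcal L^\times$. Sums over worlds are also available.

**Lemma 3.1.** *One formula of $\mathcal L^+$ expresses $s=\sum_{w\in W}Y(w)$ in all finite structures. For each $r$, one formula of $\mathcal L^\times$ does the same for sums over $W^r$.*

*Proof.* Say that there are an injective gamble, which orders the worlds, and a gamble $Z$ with three properties. At the first world, $Z(w)=Y(w)$. If $v$ immediately precedes $w$, then $Z(w)=Z(v)+Y(w)$. At the last world, $Z(w)=s$. For $W^r$, use $r$-ary functions. ∎

Write $Y[C]=\sum_{w\in C}Y(w)$. By the lemma, fixed formulas of $\mathcal L^+$ define $Y[C]$ and $|C|$. Parity is definable too, since $|C|$ is even iff $|C|=|D|+|D|$ for some event $D$.

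We can now quantify over probability measures, viewed as nonnegative gambles with sum 1. For example, $\nu$ is the lower probability of a set of measures iff, for every event $A$, there is a probability measure $\mu$ such that $\mu[A]=e(A)$ and $\mu[B]\ge e(B)$ for all events $B$. This is a single sentence of $\mathcal L^+$.

Quantification over real-valued functions of events is excluded because it would make the question trivial. One could assert that some nonnegative function $g$ on pairs of disjoint events satisfies $g(A,\emptyset)=\nu(A)$ and $g(A,B\cup\{w\})=g(A\cup\{w\},B)-g(A,B)$ for $w\notin A\cup B$. That only restates Proposition 2.1.

## 4. Expressive Power

Fix $W$, and identify a capacity with the vector $x\in\mathbb R^{2^n-2}$ of its values on nonempty proper events. Formula (1) makes sense for every such vector, monotone or not. Each sentence therefore defines a subset of $\mathbb R^{2^n-2}$.

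A set of vectors is *supported* on a set $I$ of coordinates if membership depends only on the coordinates in $I$. It is *$t$-local* if it is a finite Boolean combination of definable sets, each supported on at most $t$ coordinates. There is no bound on the number of these sets.

**Theorem 4.1.** *On $n$ worlds, a sentence $\sigma$ of $\mathcal L^{\mathcal R}$ defines an $n^{|\sigma|}$-local set. So does a formula $\sigma$ whose free variables have been assigned values.*

*Proof.* In Appendix A.1. ∎

The belief functions form a simplex with a facet $m(W)=0$, and the equation of that facet involves every coordinate. The boundary of a local set cannot follow such a facet. This leads to our main theorem.

**Theorem 4.2.** *Let $\sigma$ be a sentence of $\mathcal L^{\mathcal R}$, let $2\le k\le n$, and suppose that $2^k-2>n^{|\sigma|}$. Then $\sigma$ has the same truth value at two capacities on $n$ worlds, of which*

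*(a) one is a belief function with fewer than $2^k$ focal sets, and*

*(b) the other is $(k-1)$-monotone but not $k$-monotone.*

*Proof.* In Appendix A.1. ∎

Taking $k=n$ answers the question of the introduction.

**Corollary 4.3.** *No finite set of sentences of $\mathcal L^{\mathcal R}$ characterizes belief functions on finite spaces. Each such set fails for all sufficiently large $n$, even if attention is restricted to $(n-1)$-monotone capacities.*

The same limitation applies to decision theory. A capacity induces a preference on *acts* $X:W\to[0,1]$, given by $X\succeq Y$ iff $E_\nu(X)\ge E_\nu(Y)$. This is the model of Schmeidler [1989] with two prizes. A *first-order preference axiom* is a sentence built from $\succeq$, mixtures, values of acts, membership in events, and real arithmetic, with quantifiers over acts, events, worlds, and reals.

**Corollary 4.4.** *Among the preferences induced by capacities on finite spaces, no finite set of first-order preference axioms singles out those induced by belief functions.*

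*Proof.* Each such axiom translates into $\mathcal L^\times$. The preference determines $\nu$, since $\nu(A)$ is the unique constant act indifferent to $A$. Now apply Corollary 4.3. ∎

Locality also limits which quantities can be defined from expectation. The *pignistic probability* of a world $w$ is $\sum_{F\ni w}m(F)/|F|$ [Smets and Kennes 1994].

**Corollary 4.5.** *If $2^n-2>n^{|\phi|}$, then a formula $\phi(w,s)$ of $\mathcal L^{\mathcal R}$ does not express "$s$ is the pignistic probability of $w$" for all belief functions on $n$ worlds.*

*Proof.* In Appendix A.1. ∎

## 5. Shortest Characterizations

The bound in Theorem 4.2 is of the right order, even for the weakest language. The reason is that a gamble can store $n$ partial sums, so a constant number of quantifiers can process $\log n$ orders of inclusion–exclusion.

**Proposition 5.1.** *For each $c\ge1$ there is a formula $\delta_c(A,B,s)$ of $\mathcal L^+$, of length $O(c)$, with the following property. In every finite structure, for disjoint events $A$ and $B$, it holds iff $|B|\le c\lfloor\log n\rfloor$ and $s=\Delta_B\nu(A)$.*

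*Proof.* In Appendix A.2. ∎

Let $\sigma_c$ say that $\delta_c(A,B,s)$ implies $s\ge0$, for all disjoint events $A,B$ and all $s$. By Proposition 2.1, $\sigma_c$ holds iff $\nu$ is $c\lfloor\log n\rfloor$-monotone.

**Theorem 5.2.** *Let $2\le k\le n$. In each of $\mathcal L^+$, $\mathcal L^\times$, and $\mathcal L^{\mathcal R}$, the shortest sentence defining the $k$-monotone capacities on $n$ worlds has length $\Theta(1+k/\log n)$, with absolute constants. For belief functions the length is $\Theta(n/\log n)$.*

*Proof.* For the upper bound, take $c=\lceil k/\lfloor\log n\rfloor\rceil$ and add the premise $|B|\le k$ to $\sigma_c$. For the lower bound, Theorem 4.2 gives $n^{|\sigma|}\ge2^k-2\ge2^{k-1}$. ∎

These short sentences alternate their quantifiers many times, and this is unavoidable. A *block* of a prenex sentence is a maximal run of existential quantifiers or of universal quantifiers, of any sorts.

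**Theorem 5.3.** *Fix $d\ge1$. Among prenex sentences of $\mathcal L^+$ with at most $d$ blocks, the shortest that defines the belief functions on $n$ worlds has length at least $(2^{n/d}-2)/n$ and at most $2^{n/d}n^{O(1)}$.*

*Proof.* In Appendix A.2. ∎

## 6. Approximate Characterizations

We now return to one sentence that must serve for all $n$. It can be a necessary condition for being a belief function or a sufficient one, though not both. The next theorem determines how good such a condition can be, by three measures.

**Theorem 6.1.** *Let $k,s,\varepsilon$ be functions of $n\ge2$, with $k$ and $s$ integer-valued, $2\le k(n)\le n$, $1\le s(n)\le2^n$, and $0<\varepsilon(n)\le1$. Over finite structures:*

*(a) Some sentence of $\mathcal L^{\mathcal R}$ is true of all belief functions, and only of $k(n)$-monotone capacities, iff $k(n)=O(\log n)$. The sentence can then be taken in $\mathcal L^+$.*

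*(b) Some sentence of $\mathcal L^{\mathcal R}$ is true only of belief functions, and of all those with at most $s(n)$ focal sets, iff $s(n)=n^{O(1)}$. The sentence can then be taken in $\mathcal L^\times$.*

*(c) Some sentence of $\mathcal L^\times$ is true of all belief functions, and only of capacities within distance $\varepsilon(n)$ of a belief function, iff $1/\varepsilon(n)=n^{O(1)}$.*

*Proof.* In Appendix A.3. ∎

The proof of Theorem 4.2 gives no lower bound on the distance between its two capacities. Part (c) shows that in $\mathcal L^\times$ the failure is already visible at $O(\log n)$ bits of precision.

## 7. Infinite Sample Spaces

Let $\mathcal F$ be an infinite algebra of subsets of $W$, and let $\nu$ be a capacity on $\mathcal F$. Gamble variables now range over the measurable gambles with finitely many values. Expectation is given by (1), with the level sets of the gamble in place of worlds. As before, a belief function is a capacity that is $k$-monotone for all $k$.

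**Theorem 7.1.** *There is one sentence of $\mathcal L^+$ that holds for a capacity on an infinite algebra iff that capacity is a belief function.*

*Proof.* The level sets of a nonconstant gamble $P$ are the worlds of a finite structure $M_P$, whose capacity is inherited from $\nu$. Form $\sigma_1^P$ from $\sigma_1$ by restricting all gamble quantifiers to gambles constant on these level sets, and replacing $v=w$ by $P(v)=P(w)$. Then $\sigma_1^P$ holds iff $M_P$ satisfies $\sigma_1$. Our sentence says that $\sigma_1^P$ holds for every nonconstant $P$.

If $\nu$ is a belief function, so is the capacity of each $M_P$, and the sentence holds. Conversely, suppose that it holds, and take events $U_1,\dots,U_k$. Since $\mathcal F$ is infinite, they lie in a finite subalgebra with at least $2^k$ atoms. Choose $P$ with these atoms as its level sets. Then the capacity of $M_P$ is $k$-monotone, which gives the inequality for $U_1,\dots,U_k$. ∎

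The sentence uses about $2^k$ disjoint events as storage in order to check an inequality of order $k$. An infinite algebra always provides that much room, while a finite one provides it only for logarithmic $k$.

## 8. Conclusion

On finite spaces, the infinite list in HP's characterization of belief expectation cannot be replaced by finitely many first-order properties of gambles, even with o-minimal operations on the reals. This sets belief functions apart from the other three representations that HP consider. The cause is that the boundary of the set of belief functions has pieces involving exponentially many events.

Our lower bound on accuracy is proved only for $\mathcal L^\times$. We leave open whether exponentiation allows a fixed sentence to approximate belief functions with superpolynomially small error.

## Appendix A. Proofs

### A.1 Proofs for Section 4

We use two standard facts about o-minimal structures [van den Dries 1998, Chapters 3 and 4].

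- **(O1)** In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.
- **(O2)** The boundary of a definable subset of $\mathbb R^j$ is nowhere dense.

To handle free variables, we extend locality to sets of pairs $(x,y)\in\mathbb R^N\times\mathbb R^p$. Such a set is supported on $I\subseteq\{1,\dots,N\}$ if membership depends only on $y$ and $(x_i)_{i\in I}$. Thus the coordinates of $y$ are not counted.

**Lemma A.1.** *Projecting a $t$-local set along $q$ coordinates of $y$ gives a $(q+1)t$-local set.*

*Proof.* For $J\subseteq\{1,\dots,N\}$, call a set *$(J,t)$-local* if it is a Boolean combination $\Phi(D_1,\dots,D_\ell)$ of definable sets, where each $D_i$ is supported on $J\cup I_i$ for some $I_i$ with $|I_i|\le t$. We claim that its projection along one coordinate of $y$ is a finite union of sets, each of which is $(J',t)$-local for some $J'$ with $|J'|\le|J|+t$.

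Write points as $(u,a)$, where $a$ is the coordinate to be removed, and let $D_i(u)=\{a:(u,a)\in D_i\}$. Let $b_{ij}(u)$ be the $j$th smallest boundary point of $D_i(u)$, when it exists. By (O1), finitely many of these partial functions list all the boundary points. Each is definable, and depends on $x$ only through the coordinates in $J\cup I_i$.

Consider the finitely many *positions* $\tau$ of the forms $-\infty$, $b_{ij}$, and $b_{ij}^+$. Let $U^\tau$ be the whole space in the first case, and the domain of $b_{ij}$ in the other two. For $h=1,\dots,\ell$, let $D_h^\tau$ be the set of $u\in U^\tau$ such that $D_h(u)$ contains, respectively,

- some interval $(-\infty,c)$;
- the point $b_{ij}(u)$;
- some interval $(b_{ij}(u),c)$ with $c>b_{ij}(u)$.

All these sets are definable.

For fixed $u$, the boundary points cut the line into points and open intervals. Membership in every $D_h(u)$ is constant on each piece. Each piece is represented by a position, and each position defined at $u$ represents a piece. Hence the projection equals

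$$\bigcup_\tau\ \big(U^\tau\cap\Phi(D_1^\tau,\dots,D_\ell^\tau)\big).$$

If $\tau$ is $b_{ij}$ or $b_{ij}^+$, then $U^\tau$ is supported on $J\cup I_i$, and $D_h^\tau$ is supported on $J\cup I_i\cup I_h$. The corresponding term is therefore $(J\cup I_i,t)$-local. The term for $-\infty$ is $(J,t)$-local. This proves the claim.

Projection commutes with unions. Starting from $J=\emptyset$ and applying the claim $q$ times, we obtain a finite union of $(J,t)$-local sets with $|J|\le qt$. This union is $(q+1)t$-local. ∎

**Proof of Theorem 4.1.** Given a formula $\phi$, assign worlds to its free world variables. Let $y$ list the real coordinates of its other free variables. We show by induction that the set of $(x,y)$ satisfying $\phi$ is $n^{|\phi|}$-local. Fixing $y$ then gives the theorem.

Suppose that $\phi$ is atomic. Choose a listing of $W$ for each gamble variable that occurs under $e$. Consider the set of $(x,y)$ such that these listings sort their gambles and $\phi$ holds when (1) is substituted for each expectation term. This set is definable, and is supported on at most $|\phi|n\le n^{|\phi|}$ coordinates. The set defined by $\phi$ is the union of these sets over the finitely many choices of listings.

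Boolean connectives preserve $t$-locality. So do quantifiers over worlds, which are finite unions or intersections.

Finally, consider an existential quantifier over an $r$-ary function, where $r=0$ for a real and $r=1$ for a gamble. It is a projection along $n^r$ coordinates. By Lemma A.1 it multiplies the locality by at most $n^r+1\le n^{r+1}$, and it adds at least $r+1$ to the length. Universal quantifiers are handled by complementation. ∎

**Lemma A.2.** *Let $S\subseteq\mathbb R^N$ be $t$-local with $t<N$. Let $H$ be an affine hyperplane whose equation has all $N$ coefficients nonzero. Then a dense set of points of $H$ have a neighborhood in $\mathbb R^N$ on which membership in $S$ is constant.*

*Proof.* The set $S$ is a Boolean combination of finitely many definable sets $D$, each independent of some coordinate. Write $D=\pi^{-1}(D')$, where $\pi$ deletes that coordinate. Then $\partial D=\pi^{-1}(\partial D')$.

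The hypothesis on $H$ makes $\pi$ a homeomorphism from $H$ onto $\mathbb R^{N-1}$. By (O2), $H\cap\partial D$ is nowhere dense in $H$. The points of $H$ outside these finitely many boundaries are therefore dense in $H$, and each has the required neighborhood. ∎

All our lower bounds for characterizations use the following family of capacities. Fix $K\subseteq W$ with $|K|=k\ge2$, and put $N=2^k-2$ and $\eta=2^{-2k-1}$. Let $\beta$ be the belief function with mass $1/N$ on each nonempty proper subset of $K$. For a vector $z\in\mathbb R^N$ indexed by these subsets, set $z_\emptyset=z_K=0$ and define

$$\nu_z(A)=\beta(A)+\eta\,(-1)^{|K\setminus A|}z_{A\cap K},\qquad \Sigma(z)=\sum_Bz_B.$$

Each value of $\nu_z$ depends on at most one coordinate of $z$.

**Lemma A.3.** *For $z\in[-1,1]^N$, the function $\nu_z$ is a $(k-1)$-monotone capacity. If $\Sigma(z)\ge0$, it is a belief function with fewer than $2^k$ focal sets. If $\Sigma(z)<0$, it is not $k$-monotone, and its distance from every belief function is at least $8^{-k}|\Sigma(z)|/2$.*

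*Proof.* Clearly $\nu_z(\emptyset)=0$ and $\nu_z(W)=1$. Since $\nu_z(A)$ depends only on $A\cap K$, its mass function $m_z$ vanishes on sets not contained in $K$. By the definition of mass, $m_z(K)=\eta\Sigma(z)$. For a nonempty proper subset $B$ of $K$,

$$m_z(B)\ \ge\ 1/N-2^k\eta\ >\ 2^{-k-1}\ \ge\ |m_z(K)|.$$

Let $1\le|B|<k$, and consider the sum (2). If $B\not\subseteq K$, the sum is zero. Otherwise it includes $m_z(B)$, and its only possible negative term is $m_z(K)$, so it is positive. The case $|B|=1$ shows that $\nu_z$ is monotone, and hence a capacity. Proposition 2.1 now gives all the assertions except the last.

For the last, the masses that two capacities at distance $\delta$ give to $K$ differ by at most $2^k\delta$. A belief function gives $K$ nonnegative mass, so $2^k\delta\ge\eta|\Sigma(z)|$. ∎

**Lemma A.4.** *Let $2\le k\le n$, and let $S\subseteq\mathbb R^{2^n-2}$ be $t$-local with $t<2^k-2$. Then there are capacities as in (a) and (b) of Theorem 4.2 that are both in $S$ or both outside $S$.*

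*Proof.* The set $\{z:\nu_z\in S\}$ is $t$-local, because each value of $\nu_z$ is an affine function of at most one coordinate of $z$. By Lemma A.2, membership in it is constant near some $z\in(-1,1)^N$ with $\Sigma(z)=0$. Choose $z'\in(-1,1)^N$ in that neighborhood with $\Sigma(z')<0$, and apply Lemma A.3 to $\nu_z$ and $\nu_{z'}$. ∎

**Proof of Theorem 4.2.** Combine Theorem 4.1 and Lemma A.4. ∎

**Proof of Corollary 4.5.** Fix $w$. Its pignistic probability is its Shapley value, which by Shapley [1953] equals

$$\sum_{A\not\ni w}\frac{|A|!\,(n-|A|-1)!}{n!}\big(\nu(A\cup\{w\})-\nu(A)\big).$$

Every event occurs here once, with a nonzero coefficient. Let $H$ be the hyperplane on which this expression equals $1/n$.

The belief function with equal masses on all nonempty events lies on $H$, and is an interior point of the set of belief functions. If $\phi$ expressed pignistic probability, then the set defined by $\phi(w,1/n)$ would coincide with $H$ near that point. This contradicts Theorem 4.1 and Lemma A.2. ∎

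### A.2 Proofs for Section 5

Both constructions below make many recursive calls through one universally quantified occurrence of a formula. This device is familiar from Stockmeyer and Meyer [1973].

**Proof of Proposition 5.1.** Call a pair of gambles $(G,H)$ a *code* for an event $B$ if

- $H$ is injective;
- distinct subsets $C$ of $B$ have distinct sums $G[C]$;
- each of these sums is a value of $H$.

A world $w$ *names* $C\subseteq B$ if $H(w)=G[C]$. Each subset has exactly one name, and each world names at most one subset. By Lemma 3.1, fixed formulas express these notions.

A code exists iff $|B|\le\lfloor\log n\rfloor$. Necessity follows by counting names. For sufficiency, give $G$ the values $1,2,4,\dots$ on $B$, and give $H$ the values $0,\dots,n-1$.

Let $\delta_0(A,B,s)$ say that $B=\emptyset$ and $s=e(A)$. Let $\delta_{c+1}(A,B,s)$ say that there are disjoint events $B_1,B_2$ with union $B$, a code for $B_1$, and a gamble $Y$ such that:

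1. $s=Y[W]$, and $Y(w)=0$ whenever $w$ names no subset of $B_1$;
2. for all $w,C,A',s'$, if $w$ names $C\subseteq B_1$, $A'=A\cup C$, and $s'=(-1)^{|B_1\setminus C|}Y(w)$, then $\delta_c(A',B_2,s')$.

The sign is expressible because parity is. The formula $\delta_c$ occurs once, so each step adds a constant to the length.

The stated property holds for $c=0$. Assume it for $c$. Since the empty set has a name, condition 2 holds iff $|B_2|\le c\lfloor\log n\rfloor$ and, for each $C\subseteq B_1$, the value of $Y$ at the name of $C$ is $(-1)^{|B_1\setminus C|}\Delta_{B_2}\nu(A\cup C)$. Condition 1 then says that $Y$ vanishes elsewhere and

$$s=\sum_{C\subseteq B_1}(-1)^{|B_1\setminus C|}\Delta_{B_2}\nu(A\cup C)=\Delta_B\nu(A).$$

Suitable $B_1$ and $B_2$ exist iff $|B|\le(c+1)\lfloor\log n\rfloor$. This completes the induction. ∎

**Proof of Theorem 5.3.** *Lower bound.* Let the sentence have length $L$, and assign worlds to its world variables. Split its entire quantifier-free part according to the listings that sort the gambles, as in the proof of Theorem 4.1. This gives a finite union of definable sets, each supported on at most $Ln$ coordinates.

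Projecting one of these sets does not enlarge its support. An existential innermost block therefore yields an $Ln$-local set. By complementation, so does a universal one.

Each remaining block consists of finite choices of worlds and at most $Ln$ real coordinates. By Lemma A.1, it multiplies the locality by at most $Ln+1$. Lemma A.4 with $k=n$ now gives

$$Ln\,(Ln+1)^{d-1}\ge2^n-2.$$

Hence $Ln+1\ge(2^n-1)^{1/d}\ge2^{n/d}-1$.

*Upper bound.* The sentence begins with $\forall w_1\dots\forall w_n$ and has the premise that these worlds are distinct. Using these variables, quantifier-free formulas of polynomial length can say that a gamble is an event, and can express unions, inclusions, and parity.

Divide $w_1,\dots,w_n$ into groups $W_1,\dots,W_d$ of size at most $\lceil n/d\rceil$. For events $B$ and $C$, let $g_0(B,C)=(-1)^{|B\setminus C|}\nu(C)$ if $C\subseteq B$, and let $g_0(B,C)=0$ otherwise. Put

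$$g_i(B,C)=\sum_{D\subseteq W_i}g_{i-1}(B,C\cup D).$$

Then $g_d(B,\emptyset)=m(B)$. We construct formulas $\theta_i(B,C,s)$ that express $s=g_i(B,C)$ and have $i$ blocks, the first of them existential.

The relation $s=g_0(B,C)$ has a quantifier-free definition of polynomial length. For $\theta_1$, existentially quantify the event $C\cup D$ and the number $g_0(B,C\cup D)$ for each $D\subseteq W_1$, and add up the numbers. For $i\ge1$, let $\theta_{i+1}$ be the prenex form of

$$\exists(s_D)_{D\subseteq W_{i+1}}\Big[s=\sum_Ds_D\ \wedge\ \forall C'\,\forall s'\Big(\theta_i(B,C',s')\Rightarrow\bigwedge_D\big(C'=C\cup D\Rightarrow s'=s_D\big)\Big)\Big].$$

Since $\theta_i$ occurs negatively, its first block merges with $\forall C'\,\forall s'$. This leaves $i+1$ blocks. Each step adds $2^{n/d}n^{O(1)}$ symbols.

Finally, say that $\theta_d(B,C,s)$ implies $s\ge0$ whenever $B$ is an event and $C=\emptyset$. The outer universal quantifiers merge with the first block of $\theta_d$, so the sentence has $d$ blocks. ∎

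### A.3 Proofs for Section 6

A *cell* of a finite set of real polynomials is a nonempty set obtained by prescribing the sign of each polynomial. Circuits have AND and OR gates of unbounded fan-in, with literals as inputs. We need two published results.

- **(QE)** [Basu, Pollack, and Roy 2006, Chapters 7 and 14] Let $T\ge2$. A set of at most $T$ polynomials of degree at most $T$ in $M$ variables has $T^{O(M)}$ cells. The projection of each cell onto a coordinate subspace is a union of cells of a set of $T^{O(M^2)}$ polynomials of degree $T^{O(M)}$.
- **(Maj)** [Håstad 1986] For each $h$ there is $\gamma>0$ such that, for all large $N$, every depth-$h$ circuit for the majority of $N$ bits has size at least $2^{N^\gamma}$.

The next lemma is the analogue, for our language, of the circuit simulation of Hamm et al. [2025].

**Lemma A.5.** *For each sentence $\sigma$ of $\mathcal L^\times$ there are constants $h$ and $a$ with the following property. For all $2\le k\le n$, a circuit of depth $h$ and size at most $2^{n^a}$ decides, given $z\in\{-1,1\}^N$, whether $\nu_z$ satisfies $\sigma$.*

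*Proof.* Write $\sigma$ as $Q_1\xi_1\dots Q_d\xi_d\,\psi$, with $\psi$ quantifier-free. Represent each $\xi_i$ by a tuple $y_i$ of $n^{O(1)}$ reals. A world variable is represented by one real $u$, which denotes the $j$th world if $u=j\in\{2,\dots,n\}$, and the first world otherwise.

Let $\mathcal P_d$ consist of the following polynomials in $y_1,\dots,y_d$:

- the polynomials $u-j$ for world variables;
- the differences of two coordinates of a gamble variable;
- for each atomic formula $t\le t'$, all expansions of $t'-t$ by (1).

An expansion is obtained by choosing worlds for the world variables, a listing for each expectation term, and one of the at most two possible values of $\nu_z$ for each event that then appears. Thus $\mathcal P_d$ has $2^{n^{O(1)}}$ members, of bounded degree, and does not depend on $z$.

On a cell of $\mathcal P_d$, the world variables are constant, and each gamble variable is sorted by one fixed listing. These listings involve $O(n)$ events, and hence $O(n)$ coordinates of $z$. Once those coordinates are given, every atomic formula has constant truth value on the cell. So the truth value of $\psi$ on the cell is computed from $z$ by a depth-two circuit of size $2^{O(n)}$.

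Given $\mathcal P_i$, project each of its cells along $y_i$, and let $\mathcal P_{i-1}$ collect all the polynomials that (QE) supplies. Each projection is then a union of cells of $\mathcal P_{i-1}$. Since $d$ is fixed, all degrees, numbers of polynomials, and numbers of cells remain $2^{n^{O(1)}}$.

Let $C$ be a cell of $\mathcal P_{i-1}$. The fiber over any point of $C$ meets exactly those cells of $\mathcal P_i$ whose projection contains $C$. Give $C$ a gate that takes the OR of their gates if $Q_i=\exists$, and the AND if $Q_i=\forall$. By downward induction, this gate computes the truth value of $Q_i\xi_i\dots Q_d\xi_d\,\psi$ throughout $C$. The single cell at level 0 gives the output, and the depth is $d+2$. ∎

**Proof of Theorem 6.1.** (a) If $k(n)=O(\log n)$, use $\sigma_c$ for a large enough $c$. Conversely, if $\sigma$ has the stated property, Theorem 4.2 gives $2^{k(n)}-2\le n^{|\sigma|}$.

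(b) Suppose that $s(n)\le n^r$. A function $F:W^{r+1}\to\{0,1\}$ describes a family of events $F_{\bar v}=\{w:F(\bar v,w)=1\}$, indexed by $\bar v\in W^r$. Say that there are such a family and a nonnegative function $p$ on $W^r$ with

$$e(A)=\sum_{\bar v:\,F_{\bar v}\subseteq A}p(\bar v)\quad\text{for all events }A.$$

By Lemma 3.1 this is a sentence of $\mathcal L^\times$. By the uniqueness of masses, it holds exactly for the belief functions with at most $n^r$ focal sets.

Conversely, let $\sigma$ have the stated property. When $s(n)\ge4$, apply Theorem 4.2 with $k=\lfloor\log s(n)\rfloor$. It gives $2^k-2\le n^{|\sigma|}$, so $s(n)<2n^{|\sigma|}+4$.

(c) Suppose that $\varepsilon(n)\ge n^{-c}$ for a positive integer $c$, and put $r=2c+1$. Say that there is a family of nonempty events $(F_{\bar v})_{\bar v\in W^r}$ with

$$\Big|\,e(A)-n^{-r}\,\big|\{\bar v:F_{\bar v}\subseteq A\}\big|\,\Big|\le n^{-c}\quad\text{for all events }A.$$

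By Lemma 3.1, which also defines $n$, this is a sentence of $\mathcal L^\times$. Every capacity satisfying it is within $n^{-c}$ of a belief function.

To see that every belief function satisfies it, we sample, as Badanidiyuru et al. [2012] do for coverage functions. Draw the events $F_{\bar v}$ independently according to the mass function. By Hoeffding's inequality, the condition fails for a given $A$ with probability at most $2\exp(-2n^{r-2c})=2\exp(-2n)$. Since $2^{n+1}\exp(-2n)<1$, some family works for all $A$.

Conversely, let $\sigma\in\mathcal L^\times$ have the stated property. Take $h$ and $a$ from Lemma A.5, and $\gamma$ from (Maj). Choose $C>a/\gamma$, and let $k=\lceil C\log n\rceil$. For large $n$ we have $2\le k\le n$ and $N^\gamma>n^a$. The circuit of Lemma A.5 therefore does not compute the majority predicate $\Sigma(z)\ge0$.

By Lemma A.3, the circuit accepts every $z$ with $\Sigma(z)\ge0$. It must therefore also accept some $z$ with $\Sigma(z)<0$. As $N$ is even, $\Sigma(z)\le-2$. By Lemma A.3 again, $\nu_z$ is a capacity that satisfies $\sigma$ and has distance at least $8^{-k}\ge n^{-3C}/8$ from every belief function. Hence $\varepsilon(n)\ge n^{-3C}/8$ for all large $n$. ∎
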